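# Learning Intersections of Halfspaces by Flattening an Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Vempala's theorem on learning an intersection of $k$ halfspaces under a logconcave distribution in $\mathbf R^n$, when the bounding hyperplanes contain the mean and the normals span an $l$-dimensional subspace. The subspace is found by one run of the ellipsoid method, with positive examples as cuts. Cuts keep arriving as long as the ellipsoid has more than $l$ long axes, and the $l$ axes that remain approximately span the normals. The hypothesis is an intersection of $O(k\log(1/\epsilon))$ halfspaces. The time and sample bounds of the original theorem are attained in full. Up to logarithmic factors, the exponent of $k/\epsilon$ drops from $2l$ to $l+1$.

Key Words and Phrases: Intersections of halfspaces, ellipsoid method, logconcave distributions, PAC learning

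## 1. Introduction

Suppose that random points of $\mathbf R^n$ are labeled positive if they lie in each of $k$ unknown halfspaces, and negative otherwise. We want a rule that predicts the label of a new point. A positive example imposes a linear constraint on every one of the unknown normals. A negative example does not say which halfspace rejected it, and so linear programming, which settles the case $k=1$, no longer applies. Already for $k=2$, fitting a sample with $k$ halfspaces is NP-hard [Blum and Rivest 1992].

More can be done when the distribution is restricted. Baum [1990] treated two homogeneous halfspaces under a centrally symmetric distribution, and Klivans et al. [2009] extended his result to logconcave distributions. Blum and Kannan [1997] handled any fixed $k$ for the uniform distribution on a ball, with an exponent that is itself exponential in $k$. Vempala [2010] obtained a singly exponential bound for every logconcave distribution, provided the hyperplanes pass through its mean.

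His argument is the closest earlier work, and the only proof of that theorem known to us. Most of its effort goes into finding the span $V$ of the normals. It shows that the polar cone of a large positive sample approximates the polar cone of the target, uniformly in all directions. It then removes $n-l$ irrelevant directions one at a time, each by a random search for a direction of small width, and bounds the error accumulated over these projections.

We replace both stages by a single loop, which maintains an ellipsoid containing all the normals. The analysis consists of three observations.

—If the ellipsoid has $l+1$ long axes, then it is long in some direction orthogonal to $V$. Hence some point $u$ close to its center is not too close to $V$.

—For this one point $u$, a fresh example $x$ has a fair chance of being positive with $u\cdot x<0$. Such an example cuts the ellipsoid and keeps every normal.

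—Each cut reduces the volume, so there are few cuts.

The algorithm never has to find $u$. Since $u$ is determined before $x$ is drawn, no uniform approximation is needed either. With this new algorithm we prove the guarantee of Vempala [2010, Theorem 1].

**THEOREM 1.** *Let examples come from an unknown logconcave density in $\mathbf R^n$, and let them be labeled by an intersection of $k$ halfspaces. Assume that the bounding hyperplanes contain the mean and that the normals span a subspace of dimension $l$. There is an algorithm that, given $k$, $l$ and $0<\epsilon,\delta\le 1/2$, finds with probability at least $1-\delta$ an intersection of $O(k\log(1/\epsilon))$ halfspaces with error at most $\epsilon$. For an absolute constant $C$, its running time and number of examples are at most*
$$n^{l+4}\left(\frac{Ck^2l}{\epsilon^2}\right)^{l}\log^3\frac{n}{\epsilon\delta}.$$

The mean need not be known. For $l\ge2$ we obtain the smaller bound
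$$n^{l+4}\,\frac k\epsilon\left(\frac{Ckl\,\ln^4(2k/\epsilon)}{\epsilon}\right)^{l}\ln^3\frac n\delta. \tag{1}$$

Several ingredients are borrowed. From Vempala [2010] we keep the initial scaling, the final greedy choice from a grid, and the idea of estimating the probability of a useful positive example in an $(l+1)$-dimensional marginal. Shallow cuts, and the use of a flat ellipsoid to detect a subspace, come from convex optimization [Grötschel et al. 1988]. Maass and Turán [1994] used the ellipsoid method to learn one halfspace. The analysis of greedy covering by counting hypotheses follows Blumer et al. [1989].

Recent algorithms apply more widely but do not give Theorem 1. Diakonikolas et al. [2026] learn arbitrary functions of a fixed number of halfspaces under logconcave distributions, even with noise, by boosting and in time quasipolynomial in $1/\epsilon$. Patel and Vempala [2026] learn polyhedra with a margin by sampling consistent halfspaces, in time exponential in roughly $\sqrt n$.

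### 1.1. Preliminaries

We count arithmetic operations on real numbers, and charge $O(n^3)$ for a singular value decomposition. The unit ball is $B_n$, and $\pi_U$ is orthogonal projection to a subspace $U$.

Let $z$ be the mean of the distribution, $w_1,\dots,w_k$ the unit normals, and $V$ their span. For an example $x$ we always write $y=x-z$. Thus $x$ is positive exactly when $y$ lies in the cone
$$P=\{y: w_i\cdot y\ge0\text{ for all } i\}.$$
Membership in $P$ depends only on $\pi_V(y)$.

Logconcavity is preserved by invertible affine maps, marginals and convolution [Prékopa 1973]. We quote two further general facts, neither of which concerns halfspaces or learning. Put $K=2^9$.

**FACT 1** [Lovász and Vempala 2007, Theorem 5.14 and Lemma 5.17]. *Let $y$ have a logconcave density with mean zero and covariance between $I/4$ and $4I$. Let $f$ be the density of $\pi_U(y)$, where $\dim U=d\ge1$. Then*

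(a) $f(v)\ge K^{-d}$ *whenever* $\|v\|\le1/18$;

(b) $f(v)\le (K\sqrt d)^d$ *for all* $v$;

(c) $\mathsf P(\|\pi_U(y)\|>2s\sqrt d)\le e^{1-s}$ *for all* $s>0$.

The reference treats identity covariance, with constants $2^8$, $1/9$ and $s\sqrt d$. The form above follows by a linear map with singular values in $[1/2,2]$.

**FACT 2** [Kalai and Vempala 2006, Corollary A.2]. *Let $\delta\le1/2$. Take at least $Cn\ln^2(2n)\ln^3(n/\delta)$ independent points from a logconcave density, and apply the affine map that gives this sample mean zero and covariance $I$. With probability at least $1-\delta$, the transformed distribution satisfies $I/2\preceq \mathsf E(xx^T)\preceq 2I$.*

We use the Chernoff bounds for a binomial variable $X$ in the following form. If $\mathsf EX\ge\mu$, then $\mathsf P(X\le\mu/2)\le e^{-\mu/8}$. If $\mathsf EX\le\mu$, then $\mathsf P(X\ge2\mu)\le e^{-\mu/3}$.

The *core* of an ellipsoid $E=c+AB_n$ is the concentric ellipsoid $c+\frac1{2n}AB_n$. The next fact is the usual shallow cut, and we include its proof.

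**FACT 3.** *Let $n\ge2$. If a halfspace $H$ does not contain the core of $E$, then there is an ellipsoid $E'\supseteq E\cap H$ with $\mathsf{Vol}(E')\le e^{-1/(16n)}\mathsf{Vol}(E)$. Testing the condition and computing $E'$ take $O(n^2)$ operations.*

PROOF. Put $\beta=1/(2n)$. In suitable affine coordinates, $E=B_n$ and $H\subseteq\{v:v_1\ge-\beta\}$. Every $v\in E\cap H$ satisfies
$$\|v\|^2+\beta(v_1+\beta)(v_1-1)\le1.$$
Let this inequality define $E'$. Completing the square bounds the squared ratio of volumes by $(1+5\beta^2/4)^n/(1+\beta)\le e^{-\beta/4}$. The test is a matrix-vector product, and $A$ changes by a rank-one update and a scaling. □

To *cut $E$ with $H$* means to replace $E$ by $E'$.

## 2. The Algorithm

We assume $l\ge2$. The case $l=1$ is a linear program and is dealt with at the end of Section 3.3. Fix a sufficiently small absolute constant $c_0>0$ and a sufficiently large one $C_0$. Set
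$$t=\left\lceil k\ln\frac6\epsilon\right\rceil,\qquad \theta=\frac{\epsilon}{6t},\qquad \alpha=\frac{c_0\theta}{\ln(1/\theta)},\qquad r=\frac{\alpha}{400n},\qquad \eta=\epsilon\left(\frac{c_0r}{l\ln(2/\epsilon)}\right)^{l}.$$
Here $t$ is the number of halfspaces in the output, and $\theta$ is the error allowed to each. Call an ellipsoid *flat* if at most $l$ of its semi-axes are longer than $\alpha$. A vector $u$ *rejects* $x$ if $u\cdot x<0$. Sample sizes are rounded up.

> **Flatten and Cover**
>
> (1) **Scale.** Draw $m_0=C_0nr^{-2}\ln^3(n/\delta)$ examples. If at most an $\epsilon/2$ fraction are positive, output two disjoint halfspaces and stop. Otherwise, work from now on in coordinates where this sample has mean zero and covariance $I$.
>
> (2) **Flatten.** Start with $E=B_n$. Until $E$ is flat, draw a new example $x$ and do the following, where $c$ is the center of $E$.
>
> - If $\|c\|>1$, cut $E$ with $\{v: v\cdot c\le\|c\|\}$.
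> - Otherwise, if $x$ is positive and $H_x=\{v:v\cdot x\ge-r\}$ does not contain the core of $E$, cut $E$ with $H_x$.
>
> (3) **List.** Let $W$ be the linear span of the directions of the $l$ longest axes of $E$. Let $L$ consist of the vectors of $W$ whose coordinates along these directions are integer multiples of $\alpha/\sqrt l$ in $[-1,1]$.
>
> (4) **Cover.** Draw $m_2=6\theta^{-1}\ln(k|L|/\delta)$ new examples. Call a vector of $L$ *safe* if it rejects at most $\theta m_2$ of the positive ones. In each of $t$ rounds, choose a safe vector that rejects the most negative examples not yet rejected. Output the halfspaces $u\cdot x\ge0$ for the nonzero vectors $u$ chosen.

## 3. Analysis

From here on, $z$, $w_i$, $V$ and $P$ refer to the coordinates chosen in Step 1. We check in Section 3.3 that we may assume
$$\|z\|\le r,\qquad I/4\preceq\mathsf E(yy^T)\preceq4I,\qquad \mathsf P(y\in P)\ge\epsilon/4. \tag{2}$$
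The three lemmas below are proved under this assumption.

### 3.1. Finding a Cut

**LEMMA 1.** *Fix a vector $u$ with $\|u\|\le2$ at distance at least $200r$ from $V$. With probability at least $\eta$, a random example $x$ is positive and has $u\cdot x<-r$.*

PROOF. Write $u=\pi_V(u)+\lambda h$, where $h\perp V$ is a unit vector and $\lambda\ge200r$. In the span $U$ of $V$ and $h$, consider the cylinder
$$G=\{a-sh:\ a\in P\cap V,\ \|a\|\le r,\ 1/30\le s\le1/20\}.$$
If $\pi_U(y)\in G$, then $x$ is positive, and
$$u\cdot x=u\cdot\pi_U(y)+u\cdot z\le 2r-\frac{200r}{30}+2r<-r.$$

Let $\omega$ be the $l$-dimensional volume of $P\cap V\cap B_n$. Since $P$ is a cone, $G$ has volume $r^l\omega/60$. It lies within distance $1/18$ of the origin, so Fact 1(a) gives
$$\mathsf P(\pi_U(y)\in G)\ge K^{-l-1}r^l\omega/60.$$
To bound $\omega$, put $R=2\sqrt l\ln(8e/\epsilon)$. By (2) and Fact 1(c), and then by Fact 1(b),
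$$\frac\epsilon8\le\mathsf P\big(y\in P,\ \|\pi_V(y)\|\le R\big)\le(K\sqrt l)^lR^l\omega.$$
Combining the last two displays,
$$\mathsf P(\pi_U(y)\in G)\ge\frac{\epsilon}{480K}\left(\frac{r}{2K^2l\ln(8e/\epsilon)}\right)^l\ge\eta.\qquad\square$$

### 3.2. Flattening the Ellipsoid

**LEMMA 2.** *Let $m_1=C_0n^2\eta^{-1}\ln(n/(\eta\delta))$. With probability at least $1-2\delta$, Step 2 ends within $m_1$ examples and makes fewer than $\eta m_1/2$ cuts. When it ends, every $w_i$ is within distance $2\alpha$ of $W$.*

PROOF. A cut of the first kind retains all points of $E\cap B_n$. For a positive example we have $w_i\cdot x\ge w_i\cdot z\ge-r$, so $H_x$ contains $0,w_1,\dots,w_k$. These points therefore stay in $E$. When $E$ is flat, its projection to $W^\perp$ has diameter at most $2\alpha$. This proves the last assertion.

*While $E$ is not flat, each round makes a cut with conditional probability at least $\eta$.* This is clear if $\|c\|>1$, so let $\|c\|\le1$. The semi-axes longer than $\alpha$ span a subspace of dimension at least $l+1$, which must contain a unit vector $h\perp V$. Then $c\pm\alpha h\in E$, and the core contains both points $c\pm200rh$. Their projections to $V^\perp$ are $400r$ apart, so one of the two points, say $u$, satisfies the hypothesis of Lemma 1. With probability at least $\eta$ the new example is positive and $u\notin H_x$, which triggers a cut.

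By comparison with a binomial variable, the probability that $m_1$ rounds take place and make fewer than $\eta m_1/2$ cuts is at most $e^{-\eta m_1/8}\le\delta$.

*There are few cuts.* By (2), $\mathsf E\|x\|^2\le5n$. Markov's inequality shows that, with probability at least $1-\delta$, the first $m_1$ examples all have norm at most $D=\sqrt{5nm_1/\delta}$. Each $H_x$ then contains the ball $(r/D)B_n$, so this ball stays in $E$. By Fact 3, the number of cuts in these rounds is at most
$$16n^2\ln\frac Dr=O\!\left(n^2\ln\frac{C_0n}{\eta\delta}\right),$$
where we used $r\ge\eta$. For large $C_0$ this is less than $\eta m_1/2$.

Outside the two exceptional events, the loop must therefore end before $m_1$ rounds have taken place. □

### 3.3. Proof of Theorem 1

We first analyze the covering step. Note that $|L|\le(3\sqrt l/\alpha)^l$.

**LEMMA 3.** *If every $w_i$ is within distance $2\alpha$ of $W$, then with probability at least $1-2\delta$ the output of Step 4 has error at most $\epsilon$.*

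PROOF. Rounding the coordinates of $\pi_W(w_i)$ toward zero gives $u_i\in L$ with $\|u_i\|\le1$ and $\|u_i-w_i\|\le3\alpha$. Put $s=\ln(4e/\theta)$. By Fact 1(c) in dimension one, except with probability $\theta/4$,
$$|u_i\cdot x-w_i\cdot y|\le|(u_i-w_i)\cdot y|+r\le7\alpha s.$$
By Fact 1(b), $\mathsf P(|w_i\cdot y|\le7\alpha s)\le14K\alpha s\le\theta/4$. So the tests $u_i\cdot x\ge0$ and $w_i\cdot y\ge0$ disagree with probability at most $\theta/2$. Except with probability $ke^{-\theta m_2/6}\le\delta$, each of these $k$ pairs of tests disagrees on at most $\theta m_2$ sample points.

In that case all the $u_i$ are safe, and together they reject all but at most $k\theta m_2$ of the negative examples. Let $N_j$ be the number of negative examples not yet rejected after $j$ rounds. Some $u_i$ rejects at least $(N_j-k\theta m_2)/k$ of them, so
$$N_{j+1}-k\theta m_2\le(1-1/k)(N_j-k\theta m_2).$$
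Hence $N_t\le(k\theta+e^{-t/k})m_2\le\epsilon m_2/3$. The chosen vectors reject at most $t\theta m_2=\epsilon m_2/6$ positive examples. The error on the sample is thus at most $\epsilon/2$.

The list $L$ was fixed before the sample was drawn, and it allows at most $|L|^t$ outputs. The probability that one of them has true error above $\epsilon$ and sample error at most $\epsilon/2$ is at most $|L|^te^{-\epsilon m_2/8}\le\delta$. □

*Correctness.* It remains to justify (2). By the Chernoff bounds, except with probability $\delta$, Step 1 stops if $\mathsf P(y\in P)<\epsilon/4$ and continues if $\mathsf P(y\in P)>\epsilon$. So an early output has error at most $\epsilon$, and otherwise the third condition holds.

For the other two conditions, affine invariance lets us suppose that the original distribution has mean zero and covariance $I$. Write the change of coordinates as $x\mapsto T(x-\bar x)$, where $\bar x$ is the sample mean. Fact 1(c), applied to $\sqrt{m_0}\,\bar x$, gives $\|\bar x\|\le r/2$ except with probability $\delta$. Fact 2 gives $I/2\preceq TT^T+zz^T\preceq2I$ except with probability $\delta$. Thus $\|z\|=\|T\bar x\|\le r$, and the new covariance $TT^T$ lies between $I/4$ and $2I$.

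With Lemmas 2 and 3, the total failure probability is at most $7\delta$. We run the algorithm with $\delta/7$ in place of $\delta$, and abort Step 2 if it exceeds either bound of Lemma 2.

*Complexity.* Put $\Lambda=\ln(2k/\epsilon)$. Then
$$\frac1\theta=O\!\left(\frac{k\Lambda}\epsilon\right),\qquad \frac1\alpha=O\!\left(\frac{k\Lambda^2}\epsilon\right),\qquad \frac1\eta\le\frac1\epsilon\left(\frac{Cnkl\Lambda^3}{\epsilon}\right)^l.$$
Since $l\le k$, we also have $\ln|L|=O(l\Lambda)$ and $\ln(1/\eta)=O(l\Lambda+l\ln n)$.

—Step 1 costs $O(n^2m_0)=O(n^5\alpha^{-2}\ln^3(n/\delta))$.

—Step 2 costs $O(n^2)$ per example, and $O(n^3)$ per cut to recompute the axes. As $\eta\le1/n$, the total is $O(n^2m_1)=O(n^4\eta^{-1}\ln(n/(\eta\delta)))$.

—Steps 3 and 4 cost $O(nm_2|L|)$. For this, store with each vector the number of remaining negative examples it rejects, and update these counts when an example is first rejected.

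Each of these costs is bounded by (1), and hence so is the number of examples. Since $k/\epsilon\le(k/\epsilon)^{l/2}$ and $\Lambda^4=O(\sqrt{k/\epsilon})$, the theorem follows for $l\ge2$.

*The case $l=1$.* Here the target is a single halfspace or a set of measure zero. Run Step 1 with $C_0n^2\epsilon^{-1}\ln^3(n/\delta)$ examples. As above, it either stops correctly or gives (2) with $r=1/4$, and then the target is a halfspace. Draw $m=O(n\epsilon^{-1}\log(1/(\epsilon\delta)))$ further examples. With probability at least $1-\delta$, every halfspace consistent with them has error at most $\epsilon$ [Blumer et al. 1989].

By Markov's inequality and Fact 1(b), except with probability $2\delta$, all these examples have norm at most $\sqrt{5nm/\delta}$ and distance at least $\delta/(2Km)$ from the target hyperplane. The consistent coefficient vectors in $2B_{n+1}$ then contain a ball of radius $(\epsilon\delta/n)^{O(1)}$. The ordinary ellipsoid method finds a consistent vector in $O(n^2\log(n/(\epsilon\delta)))$ iterations of cost $O(mn)$ each. After rescaling $\delta$, this is within the stated bound. □

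## 4. Discussion

The search for the relevant subspace has been reduced to the volume of one cylinder (Lemma 1) and a count of dimensions and cuts (Lemma 2). It uses no polar cones, random projections, width computations or VC-dimension bounds, and Step 2 stores only one ellipsoid and one example.

The number of halfspaces enters these two lemmas only through the choice of $\alpha$. They apply equally to any closed convex cone that has its apex at the mean and depends on $l$ directions. The factor $n^l$ in the running time comes from the ratio $2n$ between an ellipsoid and its core. It would be interesting to find an equally short argument in which the power of $n$ does not depend on $l$.
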